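# When must parameter estimation be tailored to the objective?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether one estimated distribution can serve a family of objectives as well as estimators designed for each of them. A misspecified likelihood can remain consistent, and much more precise than direct estimation, for some objectives in the family. With iid data and a smooth one-parameter family of criteria, we show that no consistent estimator derived from a single fitted distribution can secure this gain throughout a neighborhood of a simple zero of the likelihood's bias. We then determine the cost of insisting on the gain. The setting is LinEx loss on a compact interval of positive asymmetries, a Gaussian likelihood, and a chi-squared neighborhood of radius $\delta=d/\sqrt n\to0$. Tailored estimators retain any share $\rho<1$ of the gain with bounded criterion risk. A single fitted distribution can do so if and only if $d=O(\log n/\log\log n)$. When $d/\Lambda\to\infty$, where $\Lambda=\log(1/\delta)/\log\log(1/\delta)$, its smallest maximum risk is asymptotic to $\kappa^2(1-\sqrt{1-\rho})^2d^2/(8\Lambda^2)$ for an explicit constant $\kappa$. The bound is attained by an estimator that uses the value of $\delta$.

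*Keywords:* Estimation, Misspecification, LinEx Loss, Superefficiency

*JEL Classification:* C13, C18, C44, C52

## 1 Introduction

An estimated model often has several users, each with a different loss function. It is convenient to estimate one distribution and let every user compute an optimal decision from it. In this paper, we ask what this practice costs when the likelihood may be misspecified.

Our starting point is Hansen and Dumitrescu (2022), henceforth HD. They compare the *innate* estimator, which maximizes the sample version of the objective, with the *likelihood-based* estimator (LBE), which maximizes the expected objective under a fitted parametric model. They prove that the LBE is efficient under correct specification, and they count it as a further advantage that one fitted model can serve many objectives. They also find that the same misspecification can be damaging for one objective and harmless for another. The natural improvement of their estimator is therefore a fitted distribution that keeps the precision of the LBE where misspecification is harmless, and the reliability of the innate estimator elsewhere. We determine how far this improvement can go.

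An example shows what is at stake. Under LinEx loss with asymmetry $c$, the innate estimator is $\hat\theta_c=c^{-1}\log(n^{-1}\sum e^{cX_i})$ and the Gaussian LBE is $\tilde\theta_c=\tilde\mu+c\tilde\sigma^2/2$. Suppose the data have a standardized normal inverse Gaussian (NIG) distribution with $\beta=-1/2$ and large $\alpha$. The likelihood is misspecified, but its bias changes sign at a value of $c$ close to 2. At that value the LBE has about 22% of the asymptotic risk of the innate estimator. A user who compares $\hat\theta_c$ with $\tilde\theta_c$ at her own $c$ can obtain this gain while remaining consistent. We show that no consistent fitted distribution, however flexible, can offer it reliably. Along a suitable path of nearby distributions, an arbitrarily small part of the gain survives.

We establish three results for iid data and a scalar parameter. Theorem 1 proves this impossibility for smooth families of criteria, near any simple zero of the bias. Theorems 2 and 3 concern LinEx loss and shrinking neighborhoods of the Gaussian distribution. The former locates the degree of misspecification at which tailoring becomes necessary, which is of order $\log n/\log\log n$ standard errors. The problem is therefore invisible under the usual $n^{-1/2}$ local misspecification. The latter gives the exact asymptotic trade-off between efficiency and maximum risk beyond this threshold. Smoothness matters: for lin-lin loss, the tailored estimators that we consider come from a single distribution.

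For one objective, the compromise between a restricted and an unrestricted estimator goes back to Hodges and Lehmann (1952), Efron and Morris (1971), and Bickel (1984). Armstrong, Kline and Sun (2024) derive optimally adaptive rules, and Andrews, Li and Shang (2026) derive optimal rules under aversion to misspecification. Elmachtoub et al. (2023) and Lan et al. (2025) compare likelihood-based and direct methods in stochastic optimization, and the latter characterize the directions of misspecification that are harmless for a given objective. The focused information criteria of Claeskens and Hjort (2003) and Jullum and Hjort (2017) select a different model for each parameter of interest. These papers do not bound what is attainable when all decisions must come from one distribution.

The closest lower bounds we know of are those of Bickel and Ritov (2003), who show that an estimator with the optimal nonparametric rate cannot be plugged efficiently into too large a class of functionals. Our obstruction is different. The family of functionals is one-dimensional, the empirical distribution is nonparametrically efficient for all of them, and the fitted distribution need not be accurate in any other respect.

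Section 2 presents the framework and the general result. Section 3 treats LinEx loss, and Section 4 concludes. The proofs are in two appendices.

## 2 Theoretical Framework

Let $\mathcal X=(X_1,\dots,X_n)$ and $\mathcal Y=(Y_1,\dots,Y_n)$ be independent iid samples from $P$. The objectives are
$$Q_c(\mathcal Y,\theta)=\sum_{i=1}^nq_c(Y_i,\theta),\qquad c\in\mathcal C=[c_-,c_+],$$
where $\theta$ is scalar and $c_-<c_+$. Let $\mathcal F$ be a class of distributions on which $\theta_c(F)=\arg\max_\theta\mathbb E_Fq_c(X,\theta)$ is well defined for all $c\in\mathcal C$. An estimator is a collection $T=(T_c)_{c\in\mathcal C}$ of functions of $\mathcal X$. Following HD, its criterion risk is
$$R_n(T;P,c)=\mathbb E_P[Q_c(\mathcal Y,\theta_c(P))-Q_c(\mathcal Y,T_c)].$$

Let $\theta^0_c(P)$ be the probability limit of the LBE, $\tilde\theta_c$, and let $b(P,c)=\theta_c(P)-\theta_c^0(P)$. In the terminology of HD, the pair $(P,c)$ is *coherent* if $b(P,c)=0$. This does not require a correctly specified likelihood.

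**Definition 1.** $T$ is a *single-model estimator* if $T_c=\theta_c(\hat F)$ for all $c\in\mathcal C$, where $\hat F\in\mathcal F$ depends measurably on $\mathcal X$ and does not depend on $c$.

The definition covers the LBE, and it covers the innate estimator, $\hat\theta_c$, for which $\hat F$ is the empirical distribution. It also covers Bayesian predictive distributions, mixtures of fitted models, and any specification search that ends in one model. The construction of $\hat F$ may use the whole family of criteria.

Our benchmark for tailored estimation is the familiar soft-threshold, or limited translation, estimator
$$T^a_c=\operatorname{median}\{\hat\theta_c-a,\ \tilde\theta_c,\ \hat\theta_c+a\}.\tag{1}$$
Suppose $\hat\theta_c$ and $\tilde\theta_c$ converge to their limits at rate $\sqrt n$, and take $a=n^{-1/3}$. Then $T_c^a$ is always consistent, and at every coherent pair it equals the LBE with probability tending to one.

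### 2.1 A Bound for Single-Model Estimators

Fix a coherent pair $(P,c_0)$ with $c_0$ interior to $\mathcal C$. Let $\psi$ be the influence function of the innate estimator at this pair, with $\mathbb E_P\psi=0$ and $0<\mathbb E_P\psi^2<\infty$. For bounded $v$ with $\mathbb E_Pv=0$, define $dP_t=(1+tv)\,dP$.

**Assumption 1.** *For every such $v$, the following hold for $(t,c)$ near $(0,c_0)$.*

*(i) $P_t\in\mathcal F$, the functions $\theta_c(P_t)$ and $\theta_c^0(P_t)$ are continuously differentiable in $(t,c)$, and $\partial_t\theta_{c_0}(P_t)|_{t=0}=\mathbb E_P\psi v$.*

*(ii) There is a positive continuous function $A(t,c)$ such that, as $u\to0$,*
$$\mathbb E_{P_t}[q_c(X,\theta_c(P_t))-q_c(X,\theta_c(P_t)+u)]=\tfrac12A(t,c)u^2+o(u^2).$$

The asymptotic criterion risk of the innate estimator is $\hat R(P,c_0)=\frac12A(0,c_0)\mathbb E_P\psi^2$. The next assumption expresses that the family of objectives is smooth.

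**Assumption 2.** *For $F\in\mathcal F$, the function $c\mapsto\theta_c(F)$ is continuously differentiable on $(c_-,c_+)$. If $F_j,F\in\mathcal F$ and $\theta_c(F_j)\to\theta_c(F)$ for all rational $c\in\mathcal C$, then the derivatives converge locally uniformly on $(c_-,c_+)$.*

By the Arzelà–Ascoli theorem, Assumption 2 holds if $\partial_c^2\theta_c(F)$ is bounded uniformly in $c$ and $F$. It also holds for LinEx loss with $c_->0$, when $\mathcal F$ contains *all* distributions whose moment generating function is finite on $\mathcal C$. In that case the moment generating functions of $F_j$ are analytic and locally uniformly bounded on the strip $c_-<\operatorname{Re}z<c_+$, so Vitali's theorem applies.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $b(P,c_0)=0$, and $\partial_cb(P,c_0)\ne0$. For each $\varepsilon\in(0,1)$ there are $v$, $t_0>0$, and a continuously differentiable $c(t)$ with $c(0)=c_0$, such that $(P_t,c(t))$ is coherent for all $|t|<t_0$ and the following holds. Every single-model estimator that is consistent for $\theta_c(P_t)$ under $P_t$, for all $|t|<t_0$ and $c\in\mathcal C$, satisfies*
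$$\limsup_{n\to\infty}R_n(T;P_t,c(t))\ge(1-\varepsilon)\hat R(P,c_0)\qquad\text{for almost every }|t|<t_0.$$

Only pointwise consistency is required. The estimator need not be regular or have a limit distribution.

For each fixed $c$, the estimator (1) improves on the innate estimator only on a thin set of distributions, as Le Cam's theorem on superefficiency permits. These sets move with $c$, and together they fill a neighborhood. A single fitted distribution ties the estimates at nearby values of $c$ together. The improvements could then be assembled into one estimator that is superefficient on a set of positive measure, which is impossible.

### 2.2 Two Examples

*LinEx loss and the NIG distribution.* Take the standardized NIG distribution with $-\alpha/2<\beta<0$, and let $\gamma=\sqrt{\alpha^2-\beta^2}$. The expressions for $\theta_c$ and $\theta_c^0$ in Section 3.2 of HD give
$$b(P,c)=\frac{\gamma^3}{\alpha^2c}\Big[u(c)-\sqrt{\alpha^2-(\beta+c)^2}\Big],\qquad u(c)=\gamma-\frac{\beta c}\gamma-\frac{\alpha^2c^2}{2\gamma^3}.$$
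With $c_0=-4\beta\gamma^2/\alpha^2$, we have
$$u(c)^2-\alpha^2+(\beta+c)^2=\frac{\alpha^4c^3(c-c_0)}{4\gamma^6},\qquad u(c_0)=\gamma\Big(1-\frac{4\beta^2}{\alpha^2}\Big)>0.$$
Hence $c_0$ is a simple zero of the bias. Let $\beta=-1/2$ and $\alpha\to\infty$. Then $c_0\to2$, and the moment generating function converges to that of $N(0,1)$. The ratio of the asymptotic risk of the LBE to that of the innate estimator at $c_0$ therefore tends to $12/(e^4-1)\approx0.224$. Theorem 1 applies for large $\alpha$ if $0<c_-<2<c_+$.

*Lin-lin loss.* Here $\theta_c(F)$ is the $c$-quantile of $F$. The three functions in (1) are nondecreasing and left-continuous in $c\in(0,1)$, and so is their median. Thus $T^a$ is a quantile function, and it is itself a single-model estimator. Theorem 1 would therefore be false without Assumption 2.

## 3 The Case with LinEx Loss

We now quantify the cost of retaining the gain. Let $c_->0$, let the likelihood be Gaussian, and let
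$$q_c(x,\theta)=-L_c(x-\theta),\qquad L_c(u)=c^{-2}(e^{cu}-cu-1).$$
The class $\mathcal F$ contains all distributions for which $M_F(c)=\int e^{cx}dF$ is finite on $\mathcal C$. Then
$$\theta_c(P)=c^{-1}\log M_P(c),\qquad\theta_c^0(P)=\mu_P+\tfrac c2\sigma_P^2,\qquad R_n(T;P,c)=n\,\mathbb E_PL_c(\theta_c(P)-T_c).$$

Write $\Phi=N(0,1)$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\Phi)$. We consider the neighborhoods
$$\mathcal P(\delta)=\{P:\ dP=(1+g)\,d\Phi,\ \|g\|\le\delta\},\qquad\delta=\delta_n\to0.$$
The number $d=\sqrt n\,\delta$ measures misspecification in standard errors, and it may diverge. The maximum risk is
$$W_n(T)=\sup_{P\in\mathcal P(\delta),\,c\in\mathcal C}R_n(T;P,c).$$

HD show that the asymptotic risks of the innate estimator and the LBE at $\Phi$ are
$$\hat R(c)=\frac{e^{c^2}-1}{2c^2}\qquad\text{and}\qquad\tilde R(c)=\frac12+\frac{c^2}4.$$

**Definition 2.** $T$ *retains the share* $\rho$ if $R_n(T;P,c)\le\rho\tilde R(c)+(1-\rho)\hat R(c)+o(1)$, uniformly over the coherent pairs in $\mathcal P(\delta)\times\mathcal C$.

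The requirement applies whenever misspecification is harmless, and not only under correct specification. This is essential for our lower bounds.

### 3.1 The Threshold for Tailoring

**Theorem 2.** *Let $\delta\to0$ and $\rho\in(0,1)$.*

*(i) For a sufficiently large constant $\tau$, the estimator (1) with $a=\tau/\sqrt n$ retains the share $\rho$ and has $W_n=O(1)$.*

*(ii) If $d=o(\log n/\log\log n)$, then for each $\tau$ there is a single-model estimator whose risk differs from that of $T^{\tau/\sqrt n}$ by $o(1)$, uniformly over $\mathcal P(\delta)\times\mathcal C$.*

*(iii) A single-model estimator that retains the share $\rho$ and has $W_n=O(1)$ exists if and only if $d=O(\log n/\log\log n)$.*

Part (i) is the classical property of soft thresholding, see Bickel (1984), and is included for comparison. Parts (ii) and (iii) show that one distribution can imitate the tailored estimators over a range of misspecification that grows with $n$, but only very slowly.

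### 3.2 The Exact Cost of a Single Model

At $\Phi$, the influence functions of the LBE and the innate estimator are $\ell_c$ and $\ell_c+r_c$, where
$$\ell_c(x)=x+\tfrac c2(x^2-1),\qquad r_c(x)=\frac{e^{cx-c^2/2}-1}c-\ell_c(x)=\sum_{j\ge3}\frac{c^{j-1}}{j!}H_j(x),$$
and $H_j$ are the monic Hermite polynomials. Thus $\langle\ell_c,r_c\rangle=0$, $\|\ell_c\|^2=2\tilde R(c)$, and $\|r_c\|^2=2\hat R(c)-2\tilde R(c)$.

Let $s(c)>0$ be the distance from $\partial_cr_c$ to the line spanned by $r_c$. To first order, $\delta s(c)$ is the steepest slope with which the bias can cross zero at $c$. With $y=c^2$ and $\nu(y)=e^y-1-y-y^2/2$, the Hermite expansion gives
$$s(c)^2=\nu''(y)+\frac{\nu'(y)}y-\frac{\nu'(y)^2}{\nu(y)}.$$
Define
$$\Omega(c)=\sqrt{(c-c_-)(c_+-c)},\qquad\kappa=\max_{c\in\mathcal C}s(c)\Omega(c),\qquad\Lambda=\frac{\log(1/\delta)}{\log\log(1/\delta)}.$$

**Theorem 3.** *Let $\delta\to0$, $d/\Lambda\to\infty$, and $\rho\in(0,1]$. Every single-model estimator that retains the share $\rho$ satisfies*
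$$\liminf_{n\to\infty}\frac{\Lambda^2}{d^2}\,W_n(T)\ \ge\ \frac{\kappa^2}8\big(1-\sqrt{1-\rho}\big)^2.\tag{2}$$
*There is a single-model estimator, depending on $\delta$, $\rho$ and $\mathcal C$, that retains the share $\rho$ and for which $\Lambda^2W_n/d^2$ converges to the right side of (2).*

The bias of the LBE can be of order $\delta$, which contributes a term of order $d^2$ to its risk. Theorem 3 shows that a better fitted distribution can reduce this term to order $d^2/\Lambda^2$ while keeping the full precision of the LBE at coherent pairs. No further reduction in order is possible, even if only a small fixed share of the gain is kept. For example, if $\delta=n^{-1/4}$ and $0<\rho<1$, the best single model has maximum risk of order $\sqrt n(\log\log n/\log n)^2$, whereas the tailored estimator has bounded risk.

The lower bound rests on the following limit on how quickly a fitted moment generating function can oscillate around the true one.

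**Lemma 1.** *Let $\delta\to0$, $P_n\in\mathcal P(\delta)$, and $c_n\to c_0\in(c_-,c_+)$. Let $w$ be positive and continuous on $\mathcal C$. If $F_n$ are any probability distributions with $|M_{F_n}-M_{P_n}|\le\varepsilon_nw$ on $\mathcal C$, then for every $\eta>0$,*
$$|M_{F_n}'(c_n)-M_{P_n}'(c_n)|\le(2+\eta)\Lambda\varepsilon_n\frac{w(c_0)}{\Omega(c_0)}+o(\delta).$$

An information inequality shows that retaining the gain forces the bias of the estimator to have a slope of order $\delta$ in $c$. By Lemma 1, the bias must then be of order $\delta/\Lambda$ for some objective. The estimator that attains the bound uses a Gram–Charlier density of degree about $2\Lambda$. Its correction to the innate estimator has the required slope at each zero of the estimated bias, and oscillates as quickly as nonnegativity of the density allows.

## 4 Conclusion

We have studied two attractions of likelihood-based estimation: one model serves many objectives, and it can remain precise for objectives that its misspecification does not affect. Under the conditions of Theorem 1, these two properties cannot be combined with consistency. For LinEx loss near the Gaussian model, we found the degree of misspecification at which the conflict begins and its exact asymptotic cost.

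HD recommend diagnostics that are specific to the objective. Our results show that, in this setting, no diagnostic or respecification procedure that ends in one model can replace them. The results are asymptotic, and $\Lambda$ grows so slowly that (2) should not be used as a numerical approximation in moderate samples. We have not treated dependent data or vector-valued decisions.

## A Appendix: Proof of the Result in Section 2

We use the following form of Le Cam's theorem, see Le Cam (1953) and van der Vaart (1997). Suppose a one-parameter iid model is differentiable in quadratic mean, with continuous information $I(t)>0$. For any estimators $t_n^*$ and any $K>0$,
$$\limsup_n\mathbb E_t\min\{n(t_n^*-t)^2,K\}\ge\mathbb E\min\{Z^2/I(t),K\},\qquad Z\sim N(0,1),\tag{A.1}$$
for Lebesgue-almost every $t$.

**Proof of Theorem 1.** Choose a bounded mean-zero $v$ with $(\mathbb E_P\psi v)^2/\mathbb E_Pv^2>(1-\varepsilon)\mathbb E_P\psi^2$. The implicit function theorem gives $c(t)$ with $b(P_t,c(t))=0$. Write $\theta(t,c)=\theta_c(P_t)$, and let $\dot\theta(t)$ be its partial derivative in $t$, evaluated at $(t,c(t))$. The information is $I(t)=\mathbb E_P[v^2/(1+tv)]$. By continuity, we can choose $t_0$ such that, for $|t|\le t_0$, we have $|tv|\le1/2$ and
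$$\tfrac12A(t,c(t))\,\dot\theta(t)^2/I(t)\ge(1-\varepsilon)\hat R(P,c_0).\tag{A.2}$$

Let $\hat t$ be $n^{-1}\sum v(X_i)/\mathbb E_Pv^2$, truncated to $[-t_0,t_0]$. It is $\sqrt n$-consistent for $t$. Define the estimator
$$t_n^*=\hat t+\frac{T_{c(\hat t)}-\theta(\hat t,c(\hat t))}{\dot\theta(\hat t)}.$$

Fix $|t|<t_0$ and put $e_n(c)=T_c-\theta(t,c)$. Every subsequence has a further subsequence along which $e_n(c)\to0$ almost surely at all rational $c$. Assumption 2 therefore implies that $e_n'\to0$ locally uniformly, in probability. Consequently,
$$e_n(c(\hat t))=e_n(c(t))+o_p(n^{-1/2}).$$
Also, $\theta(t,c(\hat t))-\theta(\hat t,c(\hat t))=\dot\theta(\hat t)(t-\hat t)+o_p(n^{-1/2})$. It follows that
$$\sqrt n(t_n^*-t)=(1+o_p(1))\sqrt n\,e_n(c(t))/\dot\theta(t)+o_p(1).$$

Thus (A.1) holds with $e_n(c(t))/\dot\theta(t)$ in place of $t^*_n-t$, for almost every $t$ and all integers $K$. Criterion regret is nonnegative and $e_n(c(t))\to0$ in probability, so Assumption 1(ii) gives
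$$\limsup_nR_n(T;P_t,c(t))\ge\tfrac12A(t,c(t))\,\dot\theta(t)^2\,\mathbb E\min\{Z^2/I(t),K\}.$$
Let $K\to\infty$ and apply (A.2). □

## B Appendix: Proofs of the Results in Section 3

### B.1 Preliminaries

Define the entire function
$$G_P(z)=z^{-1}\big[M_P(z)\exp(-z\mu_P-z^2\sigma_P^2/2)-1\big].$$
Then $b(P,c)=c^{-1}\log(1+cG_P(c))$, so $(P,c)$ is coherent exactly when $G_P(c)=0$. Let $\hat M$ and $\hat G$ denote $M$ and $G$ at the empirical distribution, and put
$$\Delta_c=\hat\theta_c-\tilde\theta_c=c^{-1}\log(1+c\hat G(c)).$$
We abbreviate $\theta_c(P)$ by $\theta_c$, and write $\|\cdot\|_4$ for the $L^4$ norm under the sampling distribution.

**Lemma B.1.** *Let $\delta\to0$. The following hold uniformly over $\mathcal P(\delta)\times\mathcal C$.*

*(a) On every fixed disc, $G_P(z)=\int gr_z\,d\Phi+O(\delta^2)$ and $\sup_z|\hat G(z)-G_P(z)|=O_p(n^{-1/2})$. The same holds for derivatives in $z$.*

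*(b) Every moment of $\sqrt n(\hat M(c)-M_P(c))$, $\sqrt n(\hat\theta_c-\theta_c)$, $\sqrt n(\tilde\theta_c-\theta_c^0)$, and $\exp(c|\hat\theta_c-\theta_c|)$ is bounded.*

*(c) At coherent pairs, for $\lambda\in[0,1]$,*
$$\tfrac n2\mathbb E(\hat\theta_c-\lambda\Delta_c-\theta_c)^2=\tilde R(c)+(1-\lambda)^2\{\hat R(c)-\tilde R(c)\}+o(1).$$

*(d) Suppose $|T_c-\hat\theta_c|\le u_n$ for constants $u_n\to0$. Then $R_n\le\frac12(1+o(1))(\sqrt nu_n+O(1))^2$. If in addition $\|\sqrt n(T_c-\theta_c)\|_4=O(1)$ on a set of pairs, then $R_n=\frac n2\mathbb E(T_c-\theta_c)^2+o(1)$ on that set.*

*Proof.* We have $|\mathbb E_Pf-\mathbb E_\Phi f|\le\delta\|f\|$. Hence all polynomial and exponential moments of $X$ converge uniformly to their Gaussian values.

(a) Substitute $\mu_P=\langle g,x\rangle$, $\sigma_P^2=1+\langle g,x^2-1\rangle-\mu_P^2$, and $M_P(z)=e^{z^2/2}\{1+z\int g(\ell_z+r_z)d\Phi\}$, and expand. Cauchy's formula on a larger circle bounds the supremum of $|\hat M-M_P|$ by an integral whose expectation is $O(n^{-1/2})$. The sample mean and variance converge at the same rate. Cauchy's formula also handles the division by $z$ and the derivatives.

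(b) Apply Rosenthal's inequality to the sample averages. For $\hat\theta_c$, use $1/\hat M(c)\le\hat M(-c)$ and $|\log x-\log y|\le|x-y|(x^{-1}+y^{-1})$.

(c) The delta method linearizes both estimators. By (b), the normalized remainders vanish in $L^2$. The covariance matrix of the two influence functions converges to that of $(\ell_c+r_c,\ell_c)$ under $\Phi$. The limit is therefore $\frac12\|\ell_c+(1-\lambda)r_c\|^2$.

(d) For the first claim, use $L_c(u)\le\frac12u^2e^{c|u|}$, part (b), and $\mathbb E\exp(c|\hat\theta_c-\theta_c|)\to1$. For the second, use $|L_c(u)-u^2/2|\le c|u|^3e^{c|u|}/6$ and Hölder's inequality. □

### B.2 Proof of Lemma 1

We need a weighted Bernstein inequality under a one-sided condition on a high derivative. The proof combines the classical method of counting zeros, see Hörmander (1954) for asymmetric derivative bounds, with the Bernstein–Szegő polynomials of Szegő (1975, Section 2.6).

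**Lemma B.2.** *Let $w$ be positive and continuous on $\mathcal C$, let $c_0$ be interior, and let $\eta>0$. There is a neighborhood $J$ of $c_0$ such that the following holds for all large $N$. If $f$ is $N$ times differentiable on $(c_-,c_+)$, with $|f|\le w$ and $f^{(N)}\ge0$, then*
$$\sup_J|f'|\le(1+\eta)Nw(c_0)/\Omega(c_0).\tag{B.1}$$

*Proof.* For small $\zeta>0$, parametrize $I=[c_-+\zeta,c_+-\zeta]$ by $x=x_*+l\cos\phi$, where $l>0$ and $0\le\phi\le\pi$. Choose a polynomial $V$ with $w+\zeta<\sqrt V<w+2\zeta$ on $I$. By the Fejér–Riesz theorem, $V(x)=|h(e^{i\phi})|^2$ for a real polynomial $h(z)=\sum h_jz^j$ that has no zeros in the closed unit disc and has $h_0>0$. For $N>\deg h$, set
$$p(x)=-\sum_jh_j\cos((N-j)\phi)=-\sqrt{V(x)}\cos\{N\phi-\arg h(e^{i\phi})\}.$$

This is a polynomial in $x$ of degree $N$ with negative leading coefficient. The function $\arg h(e^{i\phi})$ is smooth and vanishes at $0$ and $\pi$. For large $N$ there are therefore $N+1$ nodes in $I$, with gaps of length $O(1/N)$, at which $p$ alternates between $\sqrt V$ and $-\sqrt V$. Near $c_0$,
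$$|p'(x)|\le(N+O(1))\sqrt{V(x)}/(l\sin\phi).$$
If $\zeta$ and $J$ are small and $N$ is large, this is below the right side of (B.1) on a fixed neighborhood of the closure of $J$.

Suppose $f'(c)$ exceeds the right side of (B.1) at some $c\in J$. Choose a gap within $O(1/N)$ of $c$ across which $p$ passes from negative to positive. Since $|f(c)|\le w(c)$, the interior of this gap contains a point $y$ with $p(y)=f(c)$. Put
$$u(x)=f(x+c-y)-p(x),\qquad x\in I.$$
For large $N$, uniform continuity of $w$ implies that $u$ has the sign of $-p$ at every node. Thus $u$ has a zero in each of the $N$ gaps. In the chosen gap it passes from positive to negative, while $u(y)=0$ and $u'(y)>0$, so it has at least three zeros there.

Hence $u$ has at least $N+2$ zeros, and Rolle's theorem contradicts $u^{(N)}>0$. A large negative derivative is excluded by using a gap of the opposite orientation. □

**Proof of Lemma 1.** Fix $\eta'>0$, and let $N$ be the smallest even integer above $(2+\eta')\Lambda$. Let $S$ be the Taylor polynomial of $M_{P_n}$ at zero of degree $N-1$. For $\delta\le1$, the Cauchy–Schwarz inequality gives $\mathbb E_{P_n}|X|^j\le(2^{j+1}j!)^{1/2}$. Thus $M_{P_n}-S$ and its derivative are bounded on $\mathcal C$ by
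$$e^{O(N)}/\sqrt{N!}=\delta^{1+\eta'/2+o(1)}=o(\delta/\Lambda).$$
The function $f=M_{F_n}-S$ satisfies $|f|\le\{\varepsilon_n+o(\delta/\Lambda)\}w$. Since $N$ is even, $f^{(N)}(c)=\int x^Ne^{cx}dF_n\ge0$. Apply Lemma B.2 after rescaling $f$, and take $\eta'$ small. □

### B.3 The Lower Bound in Theorem 3

It suffices to treat $\rho<1$, since the case $\rho=1$ follows by letting $\rho\uparrow1$. Put $\lambda=1-\sqrt{1-\rho}\in(0,1)$ and $w(c)=ce^{c^2/2}$. We may restrict attention to a subsequence that attains the lower limit in (2) and on which $W_n=O(d^2/\Lambda^2)=o(n)$.

*Step 1: Passing to moment generating functions.* Since $W_n=o(n)$, we have $T_c\to c/2$ in probability for each $c$, uniformly over $\mathcal P(\delta)$. By Jensen's inequality, $T_c=\theta_c(\hat F)$ is nondecreasing in $c$, so the convergence is also uniform in $c$. Choose $\zeta_n\to0$ so that the event $\{\sup_c|T_c-c/2|\le\zeta_n\}$ has probability tending to one uniformly.

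Let $F^\circ$ equal $\hat F$ on this event and the empirical distribution otherwise, and write $M^\circ=M_{F^\circ}$. On the event,
$$(M^\circ(c)-M_P(c))^2=2(1+o(1))\,w(c)^2L_c(\theta_c-T_c),$$
uniformly over samples. The complement contributes $o(1/n)$ to the expectation of the left side, by Lemma B.1(b). Hence
$$n\,\mathbb E_P(M^\circ(c)-M_P(c))^2\le2w(c)^2\{(1+o(1))R_n(T;P,c)+o(1)\}.\tag{B.2}$$

*Step 2: A path of coherent pairs.* Let $c_0$ attain the maximum that defines $\kappa$. It is an interior point. Write $\ell$, $r$, $r'$, $s_0$, $w_0$ for $\ell_c$, $r_c$, $\partial_cr_c$, $s(c)$, $w(c)$ at $c_0$, and fix a small $\eta>0$. Bounded functions are dense in every closed subspace of $L^2(\Phi)$ of finite codimension. We can therefore choose bounded mean-zero functions $h$ and $v$ with
$$\|h\|<1,\qquad\langle h,r\rangle=0,\qquad\langle h,r'\rangle\ge(1-\eta)s_0,\qquad\|v-\ell-(1-\lambda)r\|\le\eta.$$
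Define
$$dP_t=(1+\delta h+tv)\,d\Phi,\qquad0\le t\le t_n=\delta/\sqrt d.$$
Then $t_n=o(\delta)$ and $\sqrt n\,t_n\to\infty$. For large $n$, the path lies in $\mathcal P(\delta)$.

The function $G_{P_t}(c)$ is smooth in $(\delta,t,c)$, vanishes at $\delta=t=0$, and has linear part $\delta\langle h,r_c\rangle+t\langle v,r_c\rangle$. Thus $G_{P_t}(c)/\delta$ and its derivative in $c$ converge uniformly to $\langle h,r_c\rangle$ and its derivative. The limit has a simple zero at $c_0$. By the implicit function theorem there is a smooth curve $c(t)$, converging uniformly to $c_0$, such that $(P_t,c(t))$ is coherent and
$$\delta|c'(t)|=\frac{|\langle v,r\rangle|}{\langle h,r'\rangle}+o(1)\le\frac{(1-\lambda)\|r\|^2}{s_0}+O(\eta)+o(1).\tag{B.3}$$

*Step 3: The bias must be steep.* We use the information inequality as a differential inequality for the bias, a device due to Hodges and Lehmann (1951). Let
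$$e(t,c)=\mathbb E_{P_t}M^\circ(c)-M_{P_t}(c).$$
This is a polynomial in $t$ whose coefficients are Laplace transforms of signed measures, so it is smooth for interior $c$. The score $S_t=\sum_iv(X_i)/\{1+\delta h(X_i)+tv(X_i)\}$ has mean zero and variance $n(\|v\|^2+o(1))$. Differentiation gives
$$\partial_te(t,c)=\mathbb E_{P_t}[(M^\circ(c)-M_{P_t}(c))S_t]-w(c)\langle v,\ell_c+r_c\rangle.$$
Because $T$ retains the share $\rho$, we have $2R_n(T;P_t,c(t))\le\|\ell+(1-\lambda)r\|^2+o(1)$. The Cauchy–Schwarz inequality and (B.2) now yield, uniformly in $t$,
$$\begin{aligned}\partial_te(t,c(t))&\le w_0\{\|\ell+(1-\lambda)r\|\,\|v\|-\langle v,\ell+r\rangle\}+o(1)\\&=-w_0\lambda(1-\lambda)\|r\|^2+O(\eta)+o(1).\end{aligned}\tag{B.4}$$

By (B.2), we also have $e(t,c(t))=O(n^{-1/2})=o(t_n)$. The mean value theorem provides a $t\in(0,t_n)$ at which
$$\partial_te(t,c(t))+c'(t)\,\partial_ce(t,c(t))=o(1).$$
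At this $t$, (B.3) and (B.4) imply
$$|\partial_ce(t,c(t))|\ge\delta w_0\{\lambda s_0-O(\eta)-o(1)\}.\tag{B.5}$$

*Step 4: A steep bias must be large.* The function $\mathbb E_{P_t}M^\circ$ is the moment generating function of the probability distribution $\mathbb E_{P_t}F^\circ$. By (B.2), $|e(t,c)|\le\varepsilon_nw(c)$ on $\mathcal C$, where
$$n\varepsilon_n^2=2(1+o(1))W_n+o(1).$$
Compare (B.5) with Lemma 1, and let $\eta\downarrow0$. This gives
$$\liminf\Lambda\varepsilon_n/\delta\ge\lambda s_0\Omega(c_0)/2=\lambda\kappa/2.$$
Squaring proves (2). □

### B.4 Construction of the Fitted Distribution

In this subsection, $\delta\to0$ and $d\to\infty$. Fix $\eta\in(0,1/2)$ and put $\bar c=\max(1,c_+)$. Let $N$ be the largest even integer not exceeding $(2-\eta)\Lambda$, and let $D=\lfloor(2-3\eta)\Lambda\rfloor$. Constants may depend on $\eta$ and $\mathcal C$.

The first lemma makes a Gram–Charlier density nonnegative while preserving a prescribed set of zeros of its polynomial factor.

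**Lemma B.3.** *Fix $K$, and let $0<\xi\le K\delta$. Let $p$ be a monic real polynomial of degree $k\le N^{1/3}$, with all its zeros in $|z|\le2\bar c$. Let $U$ be a real polynomial of degree at most $(2-2\eta)\Lambda$, with $|U|\le K\xi$ on $\mathcal C$. Put*
$$\Pi(c)=p(c)\{U(c)+\xi(2\bar c)^{-N}c^{N-1-k}\}.$$
*If $\delta$ is small enough, depending only on $K$, $\eta$ and $\mathcal C$, then $e^{c\mu+c^2\sigma^2/2}\{1+c\Pi(c)\}$ is the moment generating function of a probability distribution for all $\mu$ and all $\sigma\in[\frac12,2]$.*

*Proof.* Write $c\Pi(c)=\sum_{j=1}^N\pi_jc^j$. The stated function is the Laplace transform of the $N(\mu,\sigma^2)$ density multiplied by
$$1+\sum_{j=1}^N\pi_j\sigma^{-j}H_j(y),\qquad y=(x-\mu)/\sigma.\tag{B.6}$$
The total mass is one, so it remains to prove that (B.6) is nonnegative.

Expanding $U$ in the Chebyshev polynomials of $\mathcal C$ shows that the absolute values of its monomial coefficients sum to at most $\xi e^{O(N)}$. The same then holds for $c\,p(c)U(c)$, whose degree is at most $N-\eta N/3$ for small $\delta$. In particular, $\pi_N=\xi(2\bar c)^{-N}>0$.

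Suppose $|y|\le2\sqrt N$. The recursion $H_{j+1}=yH_j-jH_{j-1}$ gives $|H_j(y)|\le(3\sqrt N)^j$ for $j\le N$. The sum in (B.6) is therefore bounded in absolute value by
$$\delta e^{O(N)}N^{N/2}=\delta^{\eta/2+o(1)}<1.$$

Suppose $|y|\ge2\sqrt N$. The recursion now gives $|H_{j+1}(y)|\ge\sqrt N|H_j(y)|$ for $j<N$. Since $N$ is even, $H_N(y)>0$. The sum in (B.6) is at least
$$\sigma^{-N}H_N(y)\Big\{\pi_N-\sum_{j<N}|\pi_j|(2/\sqrt N)^{N-j}\Big\}.$$
This is positive for small $\delta$, because the subtracted sum is at most
$$\pi_N\{(1+4\bar c/\sqrt N)^k-1\}+\xi e^{O(N)}(2/\sqrt N)^{\eta N/3}=o(\pi_N).\qquad\square$$

**Lemma B.4.** *For each $\lambda\in(0,1]$ there is a single-model estimator such that, for all samples and all $c\in\mathcal C$,*
$$|T_c-\hat\theta_c|\le\{\lambda(\kappa+2\eta)+o(1)\}\,\delta/D,\tag{B.7}$$
*and, uniformly over the coherent pairs in $\mathcal P(\delta)\times\mathcal C$,*
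$$\|\sqrt n(T_c-\hat\theta_c+\lambda\Delta_c)\|_4\le K\Lambda/d+o(1),\tag{B.8}$$
*where $K$ depends only on $\eta$ and $\mathcal C$.*

*Proof. Step 1: An observable event.* Put $\Gamma=\hat G/\delta$. By the definition of $s(c)$, if $\|g\|\le\delta$, then
$$|\langle g,\partial_cr_c\rangle|\le\delta s(c)+O(|\langle g,r_c\rangle|).$$
Since $d\to\infty$, Lemma B.1(a) allows us to fix $K_0\ge1$ and $\zeta>0$ such that the following event $\mathcal E$ has probability tending to one, uniformly over $\mathcal P(\delta)$:

- $\tilde\sigma\in[\frac12,2]$, and $|\Gamma(z)|\le K_0$ for $|z|\le10\bar c$;
- $|\Gamma'(c)|\,\Omega(c)\le\kappa+\eta$ for every $c\in\mathcal C$ with $|\Gamma(c)|\le\zeta$.

Outside $\mathcal E$, let $\hat F$ be the empirical distribution. The bounds in Steps 2 and 3 hold uniformly on $\mathcal E$.

*Step 2: An oscillating weight.* Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals one near zero and is supported in $[-\zeta,\zeta]$. With $\omega=D/(\kappa+2\eta)$, define
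$$m(c)=\chi(\Gamma(c))\frac{\sin(\omega\Gamma(c))}{\omega\Gamma(c)}=\frac12\int_{-1}^1\chi(\Gamma(c))\,e^{iu\omega\Gamma(c)}\,du.$$
Then
$$|m|\le1,\qquad|m\hat G|\le\delta/\omega,\qquad|1-m|=O(D|\Gamma|).\tag{B.9}$$

We claim that a real polynomial $m_D$ of degree at most $D$ satisfies $|m-m_D|=O(D^{-2})$ on $\mathcal C$. Substitute $c=\frac12(c_++c_-)+\frac12(c_+-c_-)\cos\phi$, so that $|dc/d\phi|=\Omega(c)$. The $j$th Fourier coefficient of $m$ is an average over $u\in[-1,1]$ of
$$\frac1{2\pi}\int_{-\pi}^{\pi}\chi(\Gamma)e^{ij\Psi}\,d\phi,\qquad\Psi=u\omega\Gamma/j-\phi.$$
For $|j|>D$, the definition of $\mathcal E$ gives $|d\Psi/d\phi|\ge\eta/(\kappa+2\eta)$ on the support of $\chi(\Gamma)$. The derivatives of $\Psi$ and $\chi(\Gamma)$ of each fixed order are bounded, by Cauchy's estimates. Three integrations by parts show that the coefficient is $O(|j|^{-3})$. Truncating the cosine series at $D$ proves the claim.

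*Step 3: Realizing the weight.* We construct $\hat F$ such that, on $\mathcal C$,
$$M_{\hat F}(c)=e^{c\tilde\mu+c^2\tilde\sigma^2/2}\{1+c\Pi(c)\},\qquad\Pi=\hat G\,\{1-\lambda m+O(D^{-2})\}.\tag{B.10}$$
The error is relative to $\hat G$. This matters because $\hat G(c)$ is only of order $n^{-1/2}$ at a coherent pair.

If $\max_{\mathcal C}|\Gamma|\le D^{-2}$, then $m=1+O(D^{-2})$. Take the mixture that puts weight $\lambda$ on $N(\tilde\mu,\tilde\sigma^2)$ and weight $1-\lambda$ on the empirical distribution. It has $\Pi=(1-\lambda)\hat G$, so (B.10) holds.

Otherwise, $|\Gamma(c^*)|>D^{-2}$ for some $c^*\in\mathcal C$. Write $\hat G=pf$, where the monic real polynomial $p$ collects the $k$ zeros of $\hat G$ in $|z|\le2\bar c$, with multiplicity. By the maximum principle,
$$|f(z)|\le\xi:=K_0\delta(8\bar c)^{-k}\qquad\text{for }|z|\le10\bar c.$$
On the other hand,
$$|f(c^*)|\ge\delta D^{-2}(3\bar c)^{-k}=\xi\,(8/3)^k/(K_0D^2).$$
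It follows that $k=O(\log D)$.

The function $\log(\xi/|f|)$ is nonnegative and harmonic in $|z|<2\bar c$, and it is at most $\log(K_0D^2)$ at $c^*$. By Harnack's inequality, its values at any two points of $|z|\le\bar c$ differ by a factor of at most nine. Hence
$$|f|\ge\xi(K_0D^2)^{-9}\qquad\text{on }\mathcal C.\tag{B.11}$$

Let $f_1$ be the Taylor polynomial of $f$ at zero of degree $\lceil\sqrt D\rceil$. Cauchy's estimates give $|f-f_1|\le\xi10^{-\sqrt D}$ on $\mathcal C$. For large $n$, the polynomials $p$ and $U=(1-\lambda m_D)f_1$ satisfy the conditions of Lemma B.3. Let $\hat F$ be the resulting distribution, with $(\mu,\sigma)=(\tilde\mu,\tilde\sigma)$. The term added to $U$ in that lemma is at most $\xi2^{-N}$ on $\mathcal C$. By (B.11), both this term and $f-f_1$ are $O(D^{-2})|f|$. This proves (B.10).

*Step 4: The two bounds.* On $\mathcal E$, both $\Pi$ and $\hat G$ are $O(\delta)$, and $\delta=o(D^{-2})$. Therefore
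$$T_c-\hat\theta_c=\frac1c\log\frac{1+c\Pi(c)}{1+c\hat G(c)}=-\{\lambda m(c)+O(D^{-2})\}\hat G(c).$$
Together with (B.9), this gives (B.7), which is trivial outside $\mathcal E$.

On $\mathcal E$ we also have $\Delta_c=(1+O(\delta))\hat G(c)$. Using (B.9) again, for all samples,
$$|T_c-\hat\theta_c+\lambda\Delta_c|\le O(D/\delta)\Delta_c^2+\{O(D^{-2})+1_{\mathcal E^c}\}|\Delta_c|.$$
At coherent pairs, all moments of $\sqrt n\Delta_c$ are bounded by Lemma B.1(b). This proves (B.8). □

### B.5 The Upper Bound in Theorem 3

Apply Lemma B.4 with $\lambda=1-\sqrt{1-\rho}$. Since $\Lambda/d\to0$, (B.8) and Lemma B.1(b)–(d) show that the estimator retains the share $\rho$. By (B.7) and Lemma B.1(d),
$$\limsup_n\frac{\Lambda^2}{d^2}W_n(T)\le\frac{\lambda^2(\kappa+2\eta)^2}{2(2-3\eta)^2}.$$
Both conclusions hold for every fixed $\eta$. A diagonal sequence, with $\eta=\eta_n\downarrow0$ sufficiently slowly, retains the share $\rho$ and has upper limit at most $\lambda^2\kappa^2/8$. The lower bound shows that this is the limit. □

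### B.6 Proof of Theorem 2

Write $\Lambda_n^*=\log n/\log\log n$. Note that $\hat R-\tilde R$ is bounded away from zero on $\mathcal C$, and that a guarantee over $\mathcal P(\delta)$ also holds over any smaller neighborhood.

(i) With $a=\tau/\sqrt n$, we have $|T^a_c-\hat\theta_c|\le a$, so $W_n=O(1)$ by Lemma B.1(d). Also,
$$|T^a_c-\tilde\theta_c|=(|\Delta_c|-a)_+\le\Delta_c^2/a.$$
At coherent pairs, Lemma B.1 gives $R_n\le\tilde R(c)+O(1/\tau)+o(1)$. Take $\tau$ large.

(ii) By enlarging $\delta$, we may assume that $d\to\infty$ and $d=o(\Lambda_n^*)$. Then $\Lambda\sim\Lambda_n^*/2$. Use the notation of Section B.4 with $\eta=1/4$, so that $d=o(D)$. On $\mathcal E$, the function $\Delta_c$ has size and Lipschitz constant $O(\delta)$. Since $T_c^a-\tilde\theta_c$ is a soft-thresholded version of $\Delta_c$, the same holds for
$$\Pi^*(c)=c^{-1}\big[\exp\{c(T_c^a-\tilde\theta_c)\}-1\big].$$

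Jackson's theorem provides a polynomial $U$ of degree at most $D$ with $|U-\Pi^*|=O(\delta/D)=o(n^{-1/2})$ on $\mathcal C$. Apply Lemma B.3 with $p=1$, $\xi=\delta$, and $(\mu,\sigma)=(\tilde\mu,\tilde\sigma)$. The resulting estimator is within $o(n^{-1/2})$ of $T^a$ on $\mathcal E$. Outside $\mathcal E$, use the empirical distribution, whose estimator is within $\tau/\sqrt n$ of $T^a$. Thus $\|\sqrt n(T_c-T^a_c)\|_4\to0$ uniformly, and Lemma B.1(d) proves the claim.

(iii) Suppose $d=O(\Lambda_n^*)$. Enlarge $\delta$ so that $d=K_1\Lambda_n^*$ for a large constant $K_1$, and apply Lemma B.4 with $\lambda=1$ and $\eta=1/4$. By (B.7), $W_n=O(1)$. By (B.8) and Lemma B.1, the risk at coherent pairs is at most $\tilde R(c)+O(1/K_1)+o(1)$. The estimator therefore retains the share $\rho$ when $K_1$ is large.

Conversely, suppose $d/\Lambda_n^*\to\infty$ along a subsequence. On this subsequence, $\delta\ge n^{-1/2}$ eventually, so $\Lambda=O(\Lambda_n^*)$ and $d/\Lambda\to\infty$. The lower bound in Theorem 3 gives $W_n\to\infty$ along the subsequence for every single-model estimator that retains the share $\rho$. □
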